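# Characterization of the Sample Sizes at Which a Bayes Estimator Is Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of a $p$-variate normal distribution with known covariance matrix $vI_p$, $p\ge3$, is estimated under quadratic loss. For a fixed prior, we study the set of variances $v$ at which the generalized Bayes estimator is minimax. The sets that occur are exactly the closed subsets of $(0,\infty)$. Each is attained by a scale mixture of normal distributions whose estimator is admissible for every $v$. A nonempty closed set is attained by a proper prior if and only if it is bounded and $p\ge5$. Thus minimaxity can be gained and lost in any prescribed pattern as the sample grows. For spherically symmetric priors, minimaxity at infinitely many sample sizes forces a nonincreasing density with a superharmonic square root, and the monotonicity condition of Kubokawa (2006) at one sample size gives minimaxity at all larger ones. His arctan prior, left undecided for $p=3$, is shown to be minimax at no sample size in that dimension.

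*Key words and phrases:* Admissibility, generalized Bayes estimator, inverse Laplace transform, minimaxity, sample size, scale mixture, Stein problem, superharmonic function.

## 1 Introduction

Since Strawderman (1971) found proper Bayes minimax estimators of a normal mean, many conditions have been given under which a prior yields a minimax estimator. Stein (1981) showed that superharmonicity of the prior is enough. Faith (1978) and Fourdrinier, Strawderman and Wells (1998) treated scale mixtures of normal distributions. Kubokawa (2006) and Fourdrinier, Strawderman and Wells (2025) treated general spherically symmetric priors. In this literature the sampling variance is usually set equal to one. If the prior is chosen before the sample size, however, the same prior has to serve for many variances. We ask at which of them its estimator is minimax.

Let $X\sim\mathcal N_p(\theta,vI_p)$, where $p\ge3$ and $v>0$ is known. The mean of $n$ observations from $\mathcal N_p(\theta,I_p)$ corresponds to $v=1/n$. Write $\phi_v$ for the density of $\mathcal N_p(0,vI_p)$ and $P_v$ for convolution with $\phi_v$, with $P_0$ the identity. A *prior* is a nonzero Borel measure $\Pi$ on $\mathbb R^p$ whose marginal density $m_v=P_v\Pi$ is finite for every $v>0$. The generalized Bayes estimator and its risk are
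$$\widehat\theta_v=X+v\nabla\log m_v(X),\qquad R_v(\theta)=E_\theta\|\widehat\theta_v-\theta\|^2 .$$
The minimax risk is $pv$, and we call
$$\mathcal M(\Pi)=\{v>0:\ R_v(\theta)\le pv\ \text{ for all }\theta\}$$
the *minimax set* of $\Pi$. Dilating the prior by a factor $a$ multiplies this set by $a^2$.

The question is suggested by the examples of Kubokawa (2006). For a density $h(\lambda)$ with $\lambda=\|\theta\|^2$, he gave conditions in terms of
$$k(\lambda)=\{(p-\lambda)h'(\lambda)+2\lambda h''(\lambda)\}/h(\lambda).\tag{1.1}$$
Unlike superharmonicity, these conditions depend on the scale of the prior. They cover $(b+\lambda)^{-(p-2)}$ when $b\ge p-2$. For $\tan^{-1}(\alpha/\lambda)$ he obtained minimaxity at every scale when $p\ge4$ and left the case $p=3$ open.

The closest earlier result is Theorem 2 of George, Liang and Xu (2006). It shows that if a scale mixture satisfies the condition of Fourdrinier *et al.* (1998) at $v_0$, then $(0,v_0]\subset\mathcal M(\Pi)$. More recently, Bhagwat, Strawderman and George (2026) obtained proper Bayes minimax multiple shrinkage estimators for all sufficiently large values of a scale parameter. Such results suggest that more data preserve minimaxity, at least for scale mixtures and large samples. We show that this is false. We know of no earlier description of the sets that can occur.

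Section 2 collects general facts about minimax sets.

Section 3 treats spherically symmetric priors in large samples. If $\mathcal M(\Pi)$ accumulates at zero, then $\Pi$ has a nonincreasing density with a superharmonic square root. In the other direction, if $h$ is regular and nonincreasing, and $k$ is nondecreasing and at most $p-2$, then $(0,1]\subset\mathcal M(\Pi)$. We also determine the minimax sets in the two examples above.

Section 4 contains the main result. A set is a minimax set if and only if it is closed in $(0,\infty)$. A nonempty closed set is the minimax set of a proper prior if and only if it is bounded and $p\ge5$. In both statements the prior can be taken to have a nonnegative inverse Laplace transform.

Section 5 shows that the estimators so constructed are admissible. For example, in every dimension $p\ge5$ there is a proper scale mixture whose Bayes estimator is admissible for all $n$ and minimax exactly when $n$ is prime.

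These results concern exact minimaxity. The excess risks that we exhibit in Section 4 are very small and occur far from the origin.

## 2 Minimax sets and the risk function

Throughout, $c$ and $C$ are positive constants whose values may change. A radial function of $x$ is also regarded as a function of $r=\|x\|$, and the norm of a matrix is the Frobenius norm. For a positive function $m$, put
$$D[m]=2\frac{\Delta m}{m}-\frac{\|\nabla m\|^2}{m^2}=4\frac{\Delta\sqrt m}{\sqrt m}=2\Delta\log m+\|\nabla\log m\|^2 .$$
For any $a>0$,
$$\Pi(\|\theta\|\le a)\,e^{-(\|x\|+a)^2/(2v)}\le \frac{m_v(x)}{\phi_v(0)}\le e^{\|x\|^2/(2v)}\int e^{-\|\theta\|^2/(4v)}\,\Pi(d\theta).$$
Hence, for $v$ in a bounded set,
$$|\log m_v(x)|\le C(1+\|x\|^2)/v.\tag{2.1}$$
The same bounds and Jensen's inequality, applied to the posterior mean of $e^{\|\theta\|^2/(8v)}$, give $E[\|\theta\|^2\mid x]=O(1+\|x\|^2)$ for fixed $v$. The first two derivatives of $\log m_v$ therefore grow at most polynomially, and the identity of Stein (1981) applies:
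$$R_v(\theta)-pv=v^2\,P_v\{D[m_v]\}(\theta).\tag{2.2}$$

Part (ii) of the next lemma is a form of the information inequality argument of Stein (1956). Part (iv) is known from Brown (1971) and Strawderman (1972).

**Lemma 2.1** *Let $\Pi$ be a prior, $f_v=\log m_v$ and $g_v=P_vf_v$.*

(i) *$\mathcal M(\Pi)$ is closed in $(0,\infty)$.*

(ii) *If $v\in\mathcal M(\Pi)$, then $2\Delta g_v+P_v\|\nabla f_v\|^2\le0$, and $e^{g_v/2}$ is superharmonic.*

(iii) *If $\Pi$ is proper, then $\mathcal M(\Pi)$ is bounded. If $\Pi(\{0\})>0$, then $\mathcal M(\Pi)$ is bounded away from zero.*

(iv) *If $\Pi$ is proper and $p\le4$, then $\mathcal M(\Pi)$ is empty.*

**Proof.** Since $\widehat\theta_v(x)$ is continuous in $v$, Fatou's lemma gives (i). The inequality in (ii) restates (2.2). Together with $\|\nabla g_v\|^2\le P_v\|\nabla f_v\|^2$, it gives $D[e^{g_v}]\le0$.

For (iii), write
$$\frac{\widehat\theta_v(\sqrt v\,x)}{\sqrt v}=\frac{\int(\theta/\sqrt v)\,\phi_1(x-\theta/\sqrt v)\,\Pi(d\theta)}{\int\phi_1(x-\theta/\sqrt v)\,\Pi(d\theta)} .$$
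By dominated convergence this tends to zero as $v\to\infty$ in the first case, and as $v\to0$ in the second. Then $\liminf R_v(\sqrt v\mu)/v\ge\|\mu\|^2$ by Fatou's lemma, and we may take $\|\mu\|^2>p$.

For (iv), suppose that $v\in\mathcal M(\Pi)$. By the minimum principle, a positive superharmonic function is at least $cr^{2-p}$ for $r\ge1$. Thus $m_{2v}\ge e^{g_v}\ge cr^{4-2p}$ there, so $m_{2v}$ is not integrable when $p\le4$. ■

The following bound will be used to construct proper priors.

**Lemma 2.2** *Let $\Pi$ have a smooth positive density $\pi$ with $|\partial^\alpha\pi|\le C\pi$ for $|\alpha|\le2$. If the Hessian matrix satisfies $\nabla^2\log\pi\le I_p/(2v)$, then*
$$m_vD[m_v]\le P_v\big\{\pi\,\big(D[\pi]+2v\|\nabla^2\log\pi\|^2\big)\big\}.$$

**Proof.** We have $\nabla m_v/m_v=E[\nabla\log\pi\mid x]$ and $\Delta m_v/m_v=E[\Delta\pi/\pi\mid x]$. Hence
$$D[m_v]=E\big[D[\pi]\mid x\big]+\sum_{i=1}^p\operatorname{Var}(\partial_i\log\pi\mid x).$$
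The Hessian of minus the log posterior density is at least $I_p/(2v)$. For such a density, the inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}(g\mid x)\le2vE[\|\nabla g\|^2\mid x]$. Apply this to each $\partial_i\log\pi$. ■

## 3 Conditions for minimaxity in large samples

For smooth priors, superharmonicity of $\sqrt\pi$ is familiar from second-order asymptotics; see Levit (1985) and Komaki (2006). We first show that it is necessary without assuming any regularity, or even the existence of a density.

**Theorem 3.1** *Let $\Pi$ be spherically symmetric, and suppose that $\mathcal M(\Pi)$ accumulates at zero. Then $\Pi$ has a density $\pi$ which is positive and continuous off the origin and nonincreasing in $\|\theta\|$, and $\sqrt\pi$ is superharmonic.*

**Proof.** Let $v\to0$ through $\mathcal M(\Pi)\cap(0,1]$, and put $u_v=e^{g_v/2}$. By Lemma 2.1(ii), $r^{p-1}u_v'(r)$ is nonincreasing, and it vanishes at $r=0$. Hence $u_v'\le0$ and
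$$u_v(r)\ge\int_r^\infty|u_v'(s)|\,ds\ge \frac{r|u_v'(r)|}{p-2}.$$
This says that $|g_v'(r)|\le2(p-2)/r$.

Integrate the inequality of Lemma 2.1(ii) over the ball of radius $a+1$ and use the divergence theorem. If $\chi$ is the indicator of that ball, then $P_v\chi\ge c$ on the ball of radius $a$. It follows that $\int_{\|x\|\le a}\|\nabla f_v\|^2dx$ is bounded uniformly in $v$. By the Cauchy–Schwarz inequality, the radial functions $f_v$ are equicontinuous on compact subsets of $\{r>0\}$. Along a subsequence, $f_v(r)-f_v(1)$ thus converges locally uniformly there.

The measures $m_v(x)dx$ converge vaguely to $\Pi$, and $\Pi(\{0\})=0$ by Lemma 2.1(iii). Since $\Pi$ is nonzero and locally finite, $f_v(1)$ has a finite limit along the subsequence. Therefore $\Pi$ has a density $\pi$, and $f_v\to\log\pi$ locally uniformly off the origin. By (2.1) and the Gaussian tail bound, $g_v$ has the same locally uniform limit. Hence $\sqrt\pi=\lim u_v$ is nonincreasing and superharmonic off the origin. Being nonnegative, it extends superharmonically across that point. ■

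Now let $\pi(\theta)=h(\|\theta\|^2)$, and assume the following.

(A.1) $h$ is positive and twice continuously differentiable on $(0,\infty)$. Moreover, $\lambda^{p/2}h'(\lambda)\to0$ as $\lambda\to0$, and $e^{-\delta\lambda}h'(\lambda)\to0$ as $\lambda\to\infty$ for every $\delta>0$.

(A.2) $h$ is nonincreasing.

(A.3) The function $k$ in (1.1) is nondecreasing, and $k\le p-2$.

Under these conditions and slightly more regularity, Proposition 3.1 of Kubokawa (2006) gives $1\in\mathcal M(\Pi)$. They in fact cover every larger sample.

**Theorem 3.2** *Assume* (A.1)–(A.3). *Then $\sqrt{m_v}$ is superharmonic for $0<v\le1$, so that $(0,1]\subset\mathcal M(\Pi)$.*

**Proof.** Equation (1.1) can be written as
$$\Delta\pi-\theta^t\nabla\pi=2k\pi .\tag{3.1}$$
By (A.1), $\pi$ and $\nabla\pi$ are locally integrable, and the flux of $\nabla\pi$ through small spheres about the origin tends to zero. Also $\Delta\pi\le2(p-2)\pi$. Hence $\Delta\pi$ is locally integrable and is the distributional Laplacian of $\pi$. The growth condition in (A.1) allows us to apply $P_v$ to (3.1).

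By continuity it is enough to take $v<1$. Put $\psi=-x^t\nabla m_v/m_v$ and $\sigma=\Delta m_v/m_v$. Since $P_v(\theta^t\nabla\pi)=x^t\nabla m_v+v\Delta m_v$, we get
$$\psi+(1-v)\sigma=2E[k(\|\theta\|^2)\mid x].\tag{3.2}$$
The right side is at most $2(p-2)$. It is nondecreasing in $r$, because the noncentral chi-square family has monotone likelihood ratio. Moreover $\psi\ge0$, because a convolution of radially nonincreasing functions is radially nonincreasing. With primes denoting derivatives in $r$, direct calculation gives
$$r\psi'=\psi(\psi-p+2)-r^2\sigma,\qquad r^2D[m_v]=\psi\{\psi-2(p-2)\}-2r\psi'.\tag{3.3}$$

We claim that $\psi'\ge0$ wherever $\sigma>0$. Suppose that $\sigma_0=\sigma(r_0)>0$ and $\psi'(r_0)<0$, and put $\psi_0=\psi(r_0)$. Consider the largest interval to the right of $r_0$ on which $\psi'<0$. There (3.2) gives $\sigma\ge\sigma_0$. Since $0\le\psi\le\psi_0$, convexity and (3.3) at $r_0$ give
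$$\psi(\psi-p+2)\le\max\{0,\psi_0(\psi_0-p+2)\}<r_0^2\sigma_0 .$$
Thus $r\psi'\le-(r^2-r_0^2)\sigma_0$ on this interval. The interval is then unbounded and $\psi\to-\infty$, a contradiction.

Where $\sigma\le0$, we have $D[m_v]\le2\sigma\le0$. Where $\sigma>0$, we have $\psi'\ge0$ and, by (3.2), $0\le\psi\le2(p-2)$. Then (3.3) gives $D[m_v]\le0$. ■

**Remark 3.1** By Theorem 1(ii) of George *et al.* (2006), if $\sqrt{m_v}$ is superharmonic for all $v\le v_x$, then the Bayes predictive density of an independent $Y\sim\mathcal N_p(\theta,v_yI_p)$ given $X\sim\mathcal N_p(\theta,v_xI_p)$ is minimax under Kullback–Leibler loss. So (A.1)–(A.3) give minimax prediction for all $v_x\le1$ and $v_y>0$, without requiring the prior to be superharmonic or a scale mixture. ■

For the examples we need a tail expansion. Suppose that $\pi$ is smooth and positive, and that
$$\pi=r^{-2(p-2)}(1-\beta r^{-2}+\cdots)$$
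for large $r$, where the bracket is a convergent power series in $r^{-2}$. Recall that $\Delta r^{-a}=a(a+2-p)r^{-a-2}$. Taylor expansion under the Gaussian integral gives
$$m_v=r^{-2(p-2)}\big[1+\{(p-2)^2v-\beta\}r^{-2}+O(r^{-4})\big].$$
This may be differentiated twice, as the same argument applied to the derivatives of $\pi$ shows. Computing $4\Delta\sqrt{m_v}/\sqrt{m_v}$ and using (2.2), we obtain
$$R_v(\theta)-pv=4pv^2\{(p-2)^2v-\beta\}\|\theta\|^{-4}+O(\|\theta\|^{-6}).\tag{3.4}$$

**Example 3.1 (A prior of multivariate $t$ type)** Let $h(\lambda)=(b+\lambda)^{-(p-2)}$ with $b>0$. For $b=p-2$,
$$k(\lambda)=(p-2)\{1-2(p-1)b/(b+\lambda)^2\},$$
so Theorem 3.2 applies. After rescaling, this recovers the sufficient condition $v\le b/(p-2)$ in Example 3.1 of Kubokawa (2006). Since $\beta=(p-2)b$, (3.4) shows that the condition is also necessary. Hence $\mathcal M(\Pi)=(0,b/(p-2)]$. ■

**Example 3.2 (The arctan prior)** Let $h(\lambda)=\tan^{-1}(\alpha/\lambda)$ with $\alpha>0$. For $p\ge4$, Kubokawa (2006, Example 5.1) showed that this prior is superharmonic, so $\mathcal M(\Pi)=(0,\infty)$. For $p=3$, (3.4) applies with $\beta=0$ and gives
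$$R_v(\theta)=3v+12v^3\|\theta\|^{-4}+O(\|\theta\|^{-6}).$$
Thus $\mathcal M(\Pi)$ is empty, which settles the case left open there. On the other hand, for $p=3$ and $\alpha=1$, the bound $h<1/\lambda$ gives
$$h^2D[\pi]=4\{(\lambda^2-3)h-\lambda\}/(1+\lambda^2)^2<0.$$
So the converse of Theorem 3.1 fails, even when $\sqrt\pi$ is smooth and strictly superharmonic. ■

## 4 Characterization of the minimax sets

By a *scale mixture* we mean a prior with density $\int_0^\infty H(t)e^{-t\|\theta\|^2}dt$, where $H\ge0$.

**Theorem 4.1** *Let $p\ge3$ and $F\subset(0,\infty)$.*

(i) *$F$ is the minimax set of a prior if and only if it is closed in $(0,\infty)$.*

(ii) *A nonempty closed set $F$ is the minimax set of a proper prior if and only if $F$ is bounded and $p\ge5$.*

*In both statements the prior can be chosen to be a scale mixture with a smooth bounded density.*

Necessity follows from Lemma 2.1. For sufficiency we construct a prior $U^q$, with $q=1$ for (i) and $q=2$ for (ii). Near each of a sequence of large spheres, $U$ will be close to a constant plus a harmonic function of relative size $\delta$. The risk reduction there is of order $\delta^2$, while the mixing density is of order $\delta$. We can therefore reshape the risk without making the mixing density negative. We give it a peak in $(\|\theta\|,v)$ which rises above $pv$ only for values of $v$ outside $F$.

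For $s\ge0$, let $G_s=\int_s^\infty\phi_t\,dt$. Then $G_0=cr^{2-p}$, and
$$\Delta G_s=-2\phi_s\quad(s>0),\qquad G_{sA^2}(Ax)=A^{2-p}G_s(x).$$
Let $y=e^{-\|x\|^2}$, and let $\mathcal Z$ be the linear span of $y,y^2,\dots,y^7$. For $\zeta\in\mathcal Z$, let $N\zeta$ be the linear combination of $G_{1/2},G_{1/4},\dots,G_{1/14}$ for which $2q\,\Delta N\zeta=\zeta$. Put
$$\zeta_*=y(y-e^{-1})^6\in\mathcal Z .$$
Let $\Omega=\{1/4<r<4\}$. Fix a smooth, compactly supported radial vector field $V$ that equals $\nabla G_0$ on $\Omega$, and define
$$\Lambda(x,\tau)=2q(q-1)P_{2\tau}\|V\|^2-q^2P_\tau\|P_\tau V\|^2,\qquad \kappa=\frac{q^2}{2}\,\Delta\|V\|^2\Big|_{r=1}.$$
Since $\|V\|^2=cr^{2-2p}$ on $\Omega$, we have $\kappa>0$. For a function $W(r,\tau)$, write $JW=(W,\partial_rW,\partial_\tau W)$.

**Lemma 4.1** *There is an affine map $\xi\mapsto\zeta_\xi$ from $\mathbb R^3$ to $\mathcal Z$ such that $W_\xi=P_{2\tau}\zeta_\xi+\Lambda$ satisfies $JW_\xi(1,0)=\xi$, and the Hessian of $W_\xi$ in $(r,\tau)$ at $(1,0)$ is $-\kappa I_2+O(\|\xi\|)$.*

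**Proof.** Let $W=P_{2\tau}\zeta+\Lambda$. At $(1,0)$, the numbers $W$, $\partial_rW$, $\partial_\tau W$, $\partial_r\partial_\tau W$, $\partial_\tau^2W$ differ by constants from
$$\zeta(1),\quad\zeta'(1),\quad\Delta\zeta(1),\quad(\Delta\zeta)'(1),\quad\Delta^2\zeta(1).$$
These form an invertible triangular transform of $\zeta(1),\dots,\zeta^{(4)}(1)$. The latter can be prescribed freely in the span of $y,\dots,y^5$, because $y$ is a nonvanishing local coordinate at $r=1$. We may thus impose $JW=\xi$, $\partial_r\partial_\tau W=0$ and $\partial_\tau^2W=-\kappa$.

It remains to find $\partial_r^2W$. The operator $\partial_\tau-\Delta$ annihilates the terms of the form $P_{2\tau}f$. Since $\Delta V=0$ on $\Omega$, at $(1,0)$ we get
$$(\partial_\tau-\Delta)W=-q^2\big(\tfrac12-1\big)\Delta\|V\|^2=\kappa .$$
Hence $\partial_r^2W=-\kappa+\partial_\tau W-(p-1)\partial_rW=-\kappa+O(\|\xi\|)$. ■

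Fix a closed ball $B\subset\mathbb R^3$ about the origin and a number $0<\eta<1/32$, both so small that
$$\text{the Hessian of }W_\xi\text{ is within }\kappa/4\text{ of }-\kappa I_2\quad\text{for }\xi\in B,\ |r-1|\le16\eta,\ 0\le\tau\le\eta.\tag{4.1}$$
The next lemma will keep the excess risk from spreading.

**Lemma 4.2** (i) *Given $0<a<1/8$ and $C$, there is $\tau_0>0$ with the following property. Let $f$ be a bounded function with $f\le C$ for $|r-1|\le a$, $f\le-1$ for $a<|r-1|\le4a$, and $f\le0$ elsewhere. Then $P_\tau f\le0$ for $|r-1|\ge4a$ and $0<\tau\le\tau_0$.*

(ii) *For $0<\tau\le1$, we have $P_\tau\zeta_*\ge c\tau^3P_\tau y$ on $\mathbb R^p$, and $P_\tau\zeta_*\le C\tau^3$ at $r=1$.*

**Proof.** (i) Let $x$ be at distance $d\ge4a$ from the unit sphere. The shell $|r-1|\le a$ is at distance at least $d-a$ from $x$. The set $2a\le|r-1|\le4a$ contains a ball of radius $a$ lying within distance $d-2a$ of $x$. The kernel $\phi_\tau(x-\cdot)$ on the shell is therefore at most $e^{-a^2/(2\tau)}$ times its minimum on the ball. For small $\tau$ the ball dominates, uniformly in $x$.

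(ii) The ratio $P_\tau\zeta_*/P_\tau y$ equals $E(e^{-\|Y\|^2}-e^{-1})^6$, where $Y\sim\mathcal N_p(\mu,s^2I_p)$, $\mu=x/(1+2\tau)$ and $s^2=\tau/(1+2\tau)$. Some ball of radius $s$, with centre within $4s$ of $\mu$, is at distance at least $s$ from the unit sphere. This ball has probability at least $c$, and $|e^{-\|Y\|^2}-e^{-1}|\ge cs$ on it. This gives the lower bound. The upper bound follows from $\zeta_*\le C|r-1|^6$. ■

We now define the prior. Let $\ell_1=2$ and $\ell_{j+1}=e^{\ell_j}$, and put
$$A_j=e^{\ell_j},\qquad T_j=\ell_j^{-2},\qquad K_j=\ell_j^{7},\qquad\delta_j=\ell_j^{-8},\qquad L_j=\ell_j^{17}.$$
The exponents are chosen so that
$$K_jT_j^3\to\infty,\qquad K_j\delta_j\to0,\qquad L_j\delta_j^2\to\infty.\tag{4.2}$$
Let $S_0=1$, $S_j=L_jA_j^2$, $M_1=1$ and $M_{j+1}=M_j/\{\delta_jG_{L_j}(0)\}$. We have $G_L(0)=G_1(0)L^{1-p/2}$ with $G_1(0)<1$, and $\ell_1\cdots\ell_j\le\ell_j^2$. Hence
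$$\ell_jM_j\le M_{j+1}\le\ell_j^{\,C}.\tag{4.3}$$
Given an integer $j_0\ge2$ and a sequence $\boldsymbol\xi=(\xi_j)_{j\ge j_0}$ in $B$, put $\zeta_j=\zeta_{\xi_j}-K_j\zeta_*$, and define $\pi=U^q$ by
$$U(\theta)=\int_1^\infty G_s(\theta)s^{-3/2}ds+\sum_{j\ge1}M_jG_{S_{j-1}}(\theta)+\sum_{j\ge j_0}M_j\delta_jA_j^{2-p}(N\zeta_j)(\theta/A_j).\tag{4.4}$$
All estimates below are uniform in $\boldsymbol\xi$ and in sufficiently large $j_0$. Consequently, a statement proved for large $j$ holds for all $j\ge j_0$ once $j_0$ is large enough.

**Lemma 4.3** (i) *For large $j_0$, the density $\pi$ is a smooth bounded scale mixture, and $|\partial^\alpha\pi|\le C_\alpha\pi$ for every $\alpha$. It is integrable if $q=2$ and $p\ge5$.*

(ii) *There is $v_*\in(0,1]$, depending only on $p$, such that*
$$m_vD[m_v]\le\sum_{j\ge j_0}M_j\delta_jA_j^{-p}\,P_v\{U^{q-1}\zeta_j(\cdot/A_j)\}\tag{4.5}$$
*for all $v>0$ when $q=1$, and for $0<v\le v_*$ when $q=2$.*

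**Proof.** (i) We have $U=\int G_s\,\nu(ds)$, where the signed measure $\nu$ has three parts:

- the density $s^{-3/2}$ on $[1,\infty)$;
- an atom of mass $M_j$ at $S_{j-1}$, for each $j\ge1$;
- a cluster of seven atoms in $[A_j^2/14,A_j^2/2]\subset(S_{j-1},S_j)$, for each $j\ge j_0$.

The $j$th cluster has total variation at most $CM_j\delta_jK_j\le M_j$, so it is offset by the atom that precedes it. Put $\gamma(s)=\nu([1,s])$. By (4.3),
$$U=\int_1^\infty\phi_s\gamma(s)\,ds,\qquad1\le\gamma(s)\le Cs^{1/8},\qquad\gamma(s)\le CM_j\ \text{ for }s<S_j.\tag{4.6}$$
Thus $U$ is a scale mixture. So is $U^2$, whose inverse Laplace transform is the convolution square of that of $U$. With $\langle\theta\rangle=1+\|\theta\|$, (4.6) gives
$$U\ge c\langle\theta\rangle^{2-p},\qquad|\partial^\alpha U|\le C_\alpha\langle\theta\rangle^{2-p-|\alpha|+1/4}.\tag{4.7}$$
The remaining assertions of (i) follow from these bounds.

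(ii) Since $\int_1^\infty\phi_s(\theta)s^{-3/2}ds\ge c\langle\theta\rangle^{-p-1}$, (4.4) gives
$$2q\,\Delta U\le-c\langle\theta\rangle^{-p-1}+\sum_{j\ge j_0}M_j\delta_jA_j^{-p}\zeta_j(\theta/A_j).\tag{4.8}$$
For $q=1$, combine this with $m_vD[m_v]\le2P_v\Delta U$. For $q=2$, the matrix $\nabla^2\log\pi$ is bounded, so Lemma 2.2 applies for small $v$. Here
$$\pi\big(D[\pi]+2v\|\nabla^2\log\pi\|^2\big)=U\big(4\Delta U+8vU\|\nabla^2\log U\|^2\big).$$
By (4.7),
$$U\|\nabla^2\log U\|^2\le\frac{2\|\nabla^2U\|^2}{U}+\frac{2\|\nabla U\|^4}{U^3}\le C\langle\theta\rangle^{-p-1}.$$
For small $v$, this term is absorbed by the first term on the right of (4.8). ■

To study the risk near the sphere of radius $A_j$, define
$$u_j(x)=\frac{\delta_jA_j^{p-2}}{M_j}U(A_jx),\qquad D_j(\cdot,\tau)=\delta_j^{-2}D[P_\tau(u_j^q)],\qquad\rho_j(\cdot,\tau)=P_\tau D_j(\cdot,\tau).$$
By (2.2) and scaling,
$$R_v(\theta)-pv=v^2\delta_j^2A_j^{-2}\,\rho_j(\theta/A_j,\ v/A_j^2).\tag{4.9}$$

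**Lemma 4.4** *As $j\to\infty$,*
$$D_j=P_\tau\zeta_j+2q(q-1)P_\tau\|V\|^2-q^2\|P_\tau V\|^2+o(1),\tag{4.10}$$
$$Q_j:=\rho_j+K_jP_{2\tau}\zeta_*=W_{\xi_j}+o(1).\tag{4.11}$$
*These relations hold with all derivatives in $(x,\tau)$ of any fixed order, uniformly for $x$ in compact subsets of $\Omega$ and $0\le\tau\le T_j$.*

**Proof.** All expansions of functions below are understood on compact subsets of $\Omega$, with derivatives. A unit mass of $\nu$ at $s$ contributes $\delta_jM_j^{-1}G_{s/A_j^2}$ to $u_j$. We split $\nu$ into four parts.

(a) The continuous part and the atoms in $[1,S_{j-1}]$ have total variation $O(M_j)$ and total mass $b_jM_j$, where $b_j\to1$ by (4.3). On $\Omega$ we have $G_s=G_0+O(\min(s,1))$. Both $S_{j-1}/A_j^2$ and $\int_1^\infty\min(s/A_j^2,1)s^{-3/2}ds$ are $O(1/A_j)$. So this part contributes $b_j\delta_jG_0+O(1/A_j)$.

(b) The $j$th cluster contributes $\delta_j^2N\zeta_j$.

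(c) The atom at $S_j$ contributes $G_{L_j}(x)/G_{L_j}(0)=1+O(1/L_j)$.

(d) For $i>j$, the $i$th cluster and the atom at $S_i$ lie in $[A_i^2/14,\infty)$ and have total variation at most $\ell_i^C$. Together these contribute $O\big(\sum_{i>j}\ell_i^C(A_j/A_i)^{p-2}\big)$. This is $O(1/A_j)$, since $A_j=\ell_{j+1}\le\ell_i$ and $A_i=e^{\ell_i}$.

It follows that $u_j=1+b_j\delta_jG_0+\delta_j^2N\zeta_j+o(\delta_j^2)$. Put $\pi_j=u_j^q$. Using (4.2) and $\Delta G_0=0$ on $\Omega$, we get
$$\pi_j=1+O(\delta_j),\qquad\delta_j^{-1}\nabla\pi_j=qV+o(1),\qquad2\delta_j^{-2}\Delta\pi_j=\zeta_j+2q(q-1)\|V\|^2+o(1).\tag{4.12}$$

We next check that local expansions pass through $P_\tau$. Let $e_j(x,\tau)$ be an error term, each derivative of which is bounded on $\mathbb R^p\times[0,T_j]$ by a power of $A_j$. Derivatives in $x$ commute with $P_\tau$, and $\partial_\tau P_\tau e_j=P_\tau(\partial_\tau+\Delta/2)e_j$. For $\tau\le T_j$, the mass of $\phi_\tau$ outside a fixed ball about the origin is $O(e^{-c\ell_j^2})$, which is smaller than every power of $1/A_j$. So if $e_j$ is $o(1)$ or $O(\delta_j)$ in the above local sense, the same is true of $P_\tau e_j$.

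The errors in (4.12) have the required global bounds by (4.7). Substituting into
$$D_j=\frac{P_\tau(2\delta_j^{-2}\Delta\pi_j)}{P_\tau\pi_j}-\frac{\|P_\tau(\delta_j^{-1}\nabla\pi_j)\|^2}{(P_\tau\pi_j)^2}$$
and using $K_j\delta_j\to0$ once more gives (4.10).

Finally, $|\partial^\alpha m_v|\le C_\alpha m_v$ by Lemma 4.3(i), and $\partial_vm_v=\Delta m_v/2$. Thus every derivative of $D[m_v]$ in $(x,v)$ is bounded. The error in (4.10) therefore also has the required global bounds, and applying $P_\tau$ gives (4.11). ■

Let $F$ be closed in $(0,\infty)$. Fix a sequence $(v_j)$ that is dense in $(0,\infty)$ and satisfies $0<v_j\le j$. Put $d_j=\min\{1,\operatorname{dist}(v_j,F)\}$, with $d_j=1$ if $F$ is empty. We now choose all the parameters at once, so that the $j$th peak is placed at $v_j$.

**Lemma 4.5** *For large $j_0$, there is a sequence $\boldsymbol\xi$ in $B$ such that, for all $j\ge j_0$ and $0<v\le T_jA_j^2$,*
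$$A_j^4\,Q_j(r,v/A_j^2)\le\frac\kappa4\{d_j^2-(v-v_j)^2\}\qquad\text{for }|r-1|\le16\eta,\tag{4.13}$$
$$A_j^4\,Q_j(1,v/A_j^2)\ge\frac\kappa4d_j^2-\kappa(v-v_j)^2.\tag{4.14}$$

**Proof.** Let $\tau_j=v_j/A_j^2$, which is at most $T_j$, and let $\varepsilon_j=\kappa d_j^2/(4A_j^4)$. Define a map $\Phi$ on $\prod_{j\ge j_0}B$ by
$$\Phi(\boldsymbol\xi)_j=\xi_j-JQ_j(1,\tau_j)+(\varepsilon_j,0,0).$$
By Lemma 4.1 and (4.11), $JQ_j(1,\tau_j)=\xi_j+o(1)$. Hence $\Phi$ maps the product into itself when $j_0$ is large.

The series (4.4) and its derivatives converge uniformly in $(\theta,\boldsymbol\xi)$, and $D[m_v]$ and each of its derivatives are uniformly bounded. By dominated convergence, each coordinate of $\Phi$ is continuous in the product topology. The product is compact and convex, so the Schauder–Tychonoff theorem gives a fixed point. At that point $JQ_j(1,\tau_j)=(\varepsilon_j,0,0)$ for all $j\ge j_0$.

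By (4.1) and (4.11), the Hessian of $Q_j$ has its eigenvalues in $[-2\kappa,-\kappa/2]$ on the rectangle $|r-1|\le16\eta$, $0\le\tau\le T_j$. Taylor's formula at $(1,\tau_j)$ now gives (4.13) and (4.14). ■

**Proof of Theorem 4.1.** For (i), take $q=1$. For (ii), take $q=2$ and assume, by scaling, that $F\subset(0,v_*]$. Choose $\boldsymbol\xi$ as in Lemma 4.5. In view of Lemma 4.3(i), it remains to show that $\mathcal M(\Pi)=F$.

First let $v\notin F$. Along a subsequence we have $v_j\to v$, and then $d_j\to d>0$. By (4.14) and Lemma 4.2(ii),
$$A_j^4\rho_j(1,v/A_j^2)\ge\frac\kappa4d_j^2-\kappa(v-v_j)^2-CK_jv^3A_j^{-2}\ \longrightarrow\ \frac\kappa4d^2>0 .$$
By (4.9), $v\notin\mathcal M(\Pi)$.

Next let $v\in F$, and put
$$\mathcal I=\{j\ge j_0:\ v\le T_jA_j^2\},\qquad\Sigma_j(a)=\{\theta:\ |\,\|\theta\|/A_j-1|\le a\}.$$
If $\theta\in\Sigma_j(16\eta)$ for some $j\in\mathcal I$, then $R_v(\theta)\le pv$. This follows from (4.9) and (4.13), because $\rho_j\le Q_j$ and $|v-v_j|\ge d_j$.

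To treat the other values of $\theta$, we first show that
$$D[m_v]\le0\quad\text{outside }\bigcup_{j\in\mathcal I}\Sigma_j(4\eta).\tag{4.15}$$
We examine each term of (4.5), noting that
$$\zeta_j\le Cy-K_j\zeta_*=y\{C-K_j(y-e^{-1})^6\}.\tag{4.16}$$
If $j\in\mathcal I$, apply Lemma 4.2(i) to $u_j^{q-1}\zeta_j$ with $a=\eta$. Its hypotheses hold by (4.16), since $u_j>0$, $u_j\to1$ on compact subsets of $\Omega$, $K_j\to\infty$ and $T_j\to0$. Hence the $j$th term is nonpositive outside $\Sigma_j(4\eta)$.

If $j\notin\mathcal I$, then $v>T_jA_j^2>1$, so that $q=1$. By (4.16), Lemma 4.2(ii) and (4.2),
$$P_{T_j}\zeta_j\le(C-cK_jT_j^3)P_{T_j}y\le0.$$
By the semigroup property, $P_\tau\zeta_j\le0$ for all $\tau\ge T_j$, so the $j$th term is nonpositive everywhere. This proves (4.15).

The shells $\Sigma_j(16\eta)$ are disjoint, so (4.15) gives
$$D[m_v]\le\sum_{j\in\mathcal I}D[m_v]\,\mathbf 1_{\Sigma_j(16\eta)}.\tag{4.17}$$
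By (4.10), $D_j\le C-K_jP_\tau\zeta_*$ for $|r-1|\le16\eta$ and $\tau\le T_j$. Also $P_\tau\zeta_*\ge c$ for $4\eta\le|r-1|\le16\eta$ and $\tau\le1$. Thus Lemma 4.2(i), with $a=4\eta$, applies to $D_j(\cdot,\tau)\mathbf 1\{|r-1|\le16\eta\}$. It shows that $P_v$ of the $j$th term in (4.17) is nonpositive outside $\Sigma_j(16\eta)$. By (2.2), $R_v(\theta)\le pv$ for every $\theta$ outside $\bigcup_{j\in\mathcal I}\Sigma_j(16\eta)$.

None of the requirements on $j_0$ depends on $v$. Hence $F\subset\mathcal M(\Pi)$, and the proof is complete. ■

## 5 Admissibility and prescribed sample sizes

The estimators of Section 4 cannot be improved upon, whether or not they are minimax. We use the criterion of Brown (1971), as stated in Theorem 6.1 of Kubokawa (2006). If $m_v$ is spherically symmetric and bounded, $\|\widehat\theta_v(x)-x\|$ is bounded, and
$$\int_1^\infty\frac{dr}{r^{p-1}m_v(r)}=\infty,\tag{5.1}$$
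then $\widehat\theta_v$ is admissible.

**Theorem 5.1** *For the priors constructed in Section 4, with $q=1$ and $p\ge3$ or with $q=2$ and $p\ge5$, the estimator $\widehat\theta_v$ is admissible for every $v>0$.*

**Proof.** By Lemma 4.3(i), both $m_v$ and $\|\widehat\theta_v(x)-x\|$ are bounded. If $q=2$ and $p\ge5$, then $\widehat\theta_v$ has bounded risk and is the unique Bayes estimator for a proper prior, so it is admissible.

If $q=1$, then (4.6) gives, for every $j$,
$$m_v(r)\le CM_jG_0(r)+C\int_{S_j}^\infty s^{1/8-p/2}ds\le CM_jr^{2-p}+CA_j^{2-p+1/4}.$$
For $1\le r\le A_j^{1/2}$, the right side is at most $CM_jr^{2-p}$. The integral in (5.1) is therefore at least $c\ell_j/M_j$. By (4.3), $M_j\le(\log\ell_j)^C$ for $j\ge2$, so this lower bound tends to infinity. ■

**Corollary 5.1** *Let $p\ge3$, and let $\mathcal S$ be any set of positive integers. There is a scale mixture, not depending on $n$, whose generalized Bayes estimator based on $n$ independent observations from $\mathcal N_p(\theta,I_p)$ is admissible for every $n$, and is minimax if and only if $n\in\mathcal S$. If $p\ge5$, the prior can be chosen to be proper.*

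**Proof.** The set $F=\{1/n:n\in\mathcal S\}$ is bounded and closed in $(0,\infty)$. Apply the construction of Section 4, which also allows $F$ to be empty, and then Theorem 5.1. ■
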